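# Global Optimality in MARL with General Utilities: A Threshold at the Meeting Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a decentralized team can find a globally optimal policy for general utilities. Each agent privately holds a concave, $L$-smooth function of its $n$-dimensional local occupancy measure, and the team must output a stationary product policy. Let $\kappa$ be the largest probability, over policies, that two independent episodes visit a common state. The worst-case cost of $\epsilon$-optimality has a threshold at $\epsilon\asymp L\kappa$, with constants independent of the horizon, the team size and all dimensions (Theorem 4.6). Above it, $\mathcal O(L/\epsilon)$ exchanges of shadow rewards, followed by a step we call **replay rounding**, give a deterministic policy within $\epsilon$ of the best correlated one. Below it, $n^{\Theta(L/\epsilon)}$ bits are necessary and sufficient. This lower bound is unconditional and holds for two agents with known dynamics. Under Gap-ETH, running time has the same threshold, and we give an approximation scheme whose exponent has optimal order for each fixed discount factor. Large teams with independent local noise are on the easy side, however strongly their agents interact (Corollary 4.7).

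## 1 Introduction

Reinforcement learning (RL) usually maximizes a cumulative reward, which is linear in the state-action occupancy measure [7]. Exploration, imitation and safety penalties lead instead to concave functions of that measure, known as *general utilities*. For one agent they remain tractable, because occupancy measures form a polytope [2, 3].

Zhang, Bedi, Wang and Koppel [1] brought general utilities to cooperative multi-agent RL (MARL). In their model the agents observe the global state, randomize independently, and hold private utilities of their own marginal occupancy measures. Their decentralized shadow reward actor-critic (DSAC) reaches a stationary point. They obtain global optimality under an assumption from [2], which requires the attainable occupancy measures to form a convex set.

Product policies generally violate this assumption [6]. Later guarantees concern stationary points [4] or Nash equilibria [5], or contain a duality gap [6]. This leaves open the question behind [1]: *when can the team reach the global optimum, and at what cost?*

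We answer it in terms of one parameter of the dynamics. A concave utility can reward coordinated variety, and the only randomness that the agents see in common is the state. If two episodes rarely meet, the state supplies enough of it, and the team can imitate any correlated policy. If they meet often, the private utilities can encode set disjointness on an exponentially large universe.

| Approach | Guarantee | Cost |
|---|---|---|
| DSAC [1] | Stationary point | Polynomially many samples |
| Policy gradient [5] | Nash equilibrium | Polynomially many samples |
| Frank–Wolfe [3] | Global optimum, not a product policy | $\mathcal O(L/\epsilon)$ planning calls, up to logarithms |
| **This work**, $\epsilon\ge2L\kappa$ | Global optimum | $\tilde{\mathcal O}(nL/\epsilon)$ bits per agent |
| **This work**, $\epsilon\le L\kappa/1000$ | Global optimum | $n^{\Theta(L/\epsilon)}$ bits in the worst case |

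*Table 1: Guarantees for concave utilities when the attainable set is not assumed convex. Appendix A discusses related work.*

**Contributions.** We:

- round any joint policy to a deterministic one at expected loss at most $L\kappa$, which is optimal within a factor of two (Lemma 4.3);
- locate the threshold for communication, utility queries and running time, and give matching upper and lower bounds below it (Theorem 4.6);
- show that large noisy teams are above the threshold, and determine up to an additive constant how many shared random bits put any team there (Corollaries 4.7 and 4.8).

## 2 Problem Formulation

Consider a finite Markov decision process (MDP) with kernel $P$, initial distribution $\xi$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. All policies are stationary. The normalized occupancy measures are

$$\lambda^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s^t=s,a^t=a\mid\pi),\qquad d^\pi(s)=\sum_a\lambda^\pi(s,a).$$

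They are exactly the nonnegative solutions of the flow equations

$$\sum_a\lambda(s,a)=(1-\gamma)\xi(s)+\gamma\sum_{s',a'}P(s|s',a')\lambda(s',a').\tag{1}$$

A solution $\lambda$ is attained by the policy $\pi(a|s)\propto\lambda(s,a)$, defined arbitrarily at states of zero mass [7].

**Space Decomposition.** As in [1], there are $N$ agents, with $\mathcal S=\prod_i\mathcal S_i$ and $\mathcal A=\prod_i\mathcal A_i$. Write $S,A,S_i,A_i$ for the cardinalities, and assume $S_iA_i\ge2$. The *local dimension* is $n=\max_iS_iA_i$.

**Policy Factorization.** A *joint* policy is any kernel $\pi(a|s)$. A *product* policy has the form $\prod_i\pi^{(i)}(a_{(i)}|s)$. Every deterministic policy $f:\mathcal S\to\mathcal A$ is a product policy.

**Local Utility.** Let $\lambda_{(i)}$ be the marginal of $\lambda$ on $\mathcal S_i\times\mathcal A_i$. The team utility is

$$R(\pi)=F(\lambda^\pi),\qquad F(\lambda)=\frac1N\sum_{i=1}^NF_i(\lambda_{(i)}).$$

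Let $R^*$ be its maximum over product policies, and $R^{\rm c}\ge R^*$ its maximum over joint policies.

**Protocols.** The MDP is public; Corollary 4.9 treats unknown $P$. Only agent $i$ can query values and gradients of $F_i$. During training, agents broadcast bits and share a random seed. On a connected graph, a broadcast bit costs $N-1$ link transmissions. Each agent then outputs its own policy.

A protocol is *$\epsilon$-optimal* if the resulting product policy $\hat\pi$ satisfies $\mathbb E R(\hat\pi)\ge R^*-\epsilon$ for all admissible utilities. Bit and query counts are worst-case. Running times are expected, and omit polynomial factors in the bit length of the numerical data.

## 3 Elements of Globally Optimal MARL

### 3.1 Meeting Probability and Replay Rounding

An *episode* starts from $\xi$, follows $\pi$, and stops after each action with probability $1-\gamma$. Its last state-action pair has law $\lambda^\pi$. Its expected number of visits to $s$ is $Hd^\pi(s)$.

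**Definition 3.1 (Meeting Probability).** Let $\kappa(\pi)$ be the probability that two independent episodes of $\pi$ visit a common state, possibly at different times. Let $\kappa=\sup_\pi\kappa(\pi)$, over joint policies.

A union bound over states gives

$$\kappa(\pi)\le H^2\sum_sd^\pi(s)^2.\tag{2}$$

Sampling one action per state from $\pi$ does not preserve occupancy in expectation. For example, a sampled self-loop is repeated forever. The following rule removes this bias.

**Definition 3.2 (Replay Rounding).** A *card* at $s$ is a pair $(a,y)$, where $y$ is a state or the stop symbol $\partial$. Its probability is $\gamma\pi(a|s)P(y|s,a)$ for $y\in\mathcal S$, and $(1-\gamma)\pi(a|s)$ for $y=\partial$. Give every state an infinite stack of independent cards.

The *replay from $s$* starts at $s$ and follows the cards until $\partial$, using the $j$th card of a state on its $j$th visit there. Every replay reads the same stacks from the top. The *replay rounding* of $\pi$ is the deterministic policy

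$$f(s)=\text{the action taken at the last visit to }s\text{ in the replay from }s.$$

Evaluating $f(s)$ takes one simulated episode, of expected length $H$. It uses no information about the utilities.

### 3.2 Shadow Rewards Above the Threshold

Following [1], call $\nabla F_i(\lambda_{(i)})$ the *shadow reward* of agent $i$. Our first algorithm runs Frank–Wolfe over joint policies, as in [3], and then rounds.

> **Algorithm 1: Shadow Rewards with Replay Rounding**
>
> 1. Let $\lambda^0$ be the occupancy measure of a fixed policy, and let $T=\lceil32L/\epsilon\rceil$.
> 2. For $t=0,\dots,T-1$:
>    - Agent $i$ broadcasts $\hat r_i$ with $\|\hat r_i-\nabla F_i(\lambda^t_{(i)})\|_\infty\le\epsilon/8$.
>    - All agents compute the same optimal policy $f_t$ for the reward $\frac1N\sum_i\hat r_i(s_{(i)},a_{(i)})$.
>    - They set $\lambda^{t+1}=\frac t{t+2}\lambda^t+\frac2{t+2}\lambda^{f_t}$.
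> 3. Using the shared seed, output the replay rounding of the policy that attains $\lambda^T$.

### 3.3 An Approximation Scheme for All Dynamics

When some states are visited often, the agents must search over product distributions at those states.

A *$k$-list* $\mathcal L$ is a sequence of at most $3k$ pairs $(s,a)$. Let $\mathcal S_{\mathcal L}$ be the set of listed states. For $s\in\mathcal S_{\mathcal L}$, let $\pi_{\mathcal L}(\cdot|s)$ be the product distribution whose $i$th factor is the empirical distribution of agent $i$'s actions listed with $s$. A joint policy *fits* $\mathcal L$ if

$$\pi(\cdot|s)=\pi_{\mathcal L}(\cdot|s)\ \text{ on }\mathcal S_{\mathcal L},\qquad d^\pi(s)\le1/k\ \text{ elsewhere}.\tag{3}$$

These conditions give linear constraints on the occupancy measure, the first being $\lambda(s,a)=\pi_{\mathcal L}(a|s)\sum_{a'}\lambda(s,a')$. Write $\pi[f]$ for the policy that equals $\pi$ on $\mathcal S_{\mathcal L}$ and $f$ elsewhere. It is a product policy whenever $\pi$ fits $\mathcal L$.

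> **Algorithm 2: Sketch, Enumerate and Round**
>
> 1. Set $k_1=\lceil4L/\epsilon\rceil$ and $k_2=\lceil4LH^2/\epsilon\rceil$.
> 2. For each average $u$ of $k_1$ point masses on $\mathcal S_i\times\mathcal A_i$, agent $i$ broadcasts a number $v_i(u)\in[F_i(u)-\epsilon/4,F_i(u)]$. Define
> $$\tilde F_i(x)=\max\Big\{\sum_up_uv_i(u):\ p\ge0,\ \sum_up_u=1,\ \sum_up_uu=x\Big\}.$$
> 3. For each $k_2$-list, solve the linear program that maximizes $\tilde F(\lambda)=\frac1N\sum_i\tilde F_i(\lambda_{(i)})$ subject to (1) and (3).
> 4. Take the best feasible list and a policy $\pi$ that fits it and attains its solution. Output $\pi[f]$, where $f$ is the replay rounding of $\pi$.

## 4 Global Optimality and Complexity

We first state the conditions, then three lemmas, and then the main theorem. Proofs are in the appendices.

**Assumption 4.1.** Each $F_i$ is concave and continuously differentiable on its probability simplex, where

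$$\|\nabla F_i(x)\|_\infty\le G,\qquad\|\nabla F_i(x)-\nabla F_i(x')\|_\infty\le L\|x-x'\|_1.$$

Up to normalization, this smoothness condition is weaker than the one in [1], which has the Euclidean norm on the right. Marginalization contracts $\ell_1$, so $F$ satisfies the same bounds.

The next hypothesis is used only in Theorem 4.6(iii). It follows from the formulation in [10, Conjecture 2.5].

**Assumption 4.2 (Randomized Gap-ETH).** There are $\delta,\eta>0$ with the following property. No randomized $\mathcal O(2^{\delta v})$-time algorithm distinguishes, with probability $2/3$, satisfiable 3-CNF formulas with $v$ clauses from those in which every assignment violates at least $\eta v$ clauses.

The central estimate has no explicit dependence on $H$, $N$, $S$ or $A$.

**Lemma 4.3.** The replay rounding $f$ of any joint policy $\pi$ satisfies

$$\mathbb E\lambda^f=\lambda^\pi,\qquad\mathbb ER(f)\ge R(\pi)-L\kappa(\pi).$$

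In particular, $R^{\rm c}-R^*\le L\kappa$.

Applying it to an MDP with duplicated states gives the structure behind Algorithm 2.

**Lemma 4.4.** Let $k\ge1$ be an integer.

1. Some product policy fits a $k$-list and has utility at least $R^*-LH^2/k$.
2. If a joint policy $\pi$ fits a $k$-list and $f$ is its replay rounding, then $\mathbb ER(\pi[f])\ge R(\pi)-LH^2/k$.

**Lemma 4.5.** In Algorithm 2, $F_i-\epsilon/2\le\tilde F_i\le F_i$.

**Theorem 4.6.** There are constants $c,C>0$ such that the following holds under Assumption 4.1, for all $\gamma\in(0,1)$ and $0<\epsilon\le L$.

**(i) Above the threshold.** If $\epsilon\ge2L\kappa$, Algorithm 1 outputs a deterministic policy with $\mathbb ER(f)\ge R^{\rm c}-\epsilon$. Each agent sends $\mathcal O\big(\frac{nL}\epsilon\log(2+G/\epsilon)\big)$ bits. The running time is polynomial in $SA$, $H$ and $L/\epsilon$.

**(ii) Communication below the threshold.** Let $m\ge1$ be an integer, $\epsilon\le L/(1000m)$ and $n\ge C(L/\epsilon)^4$. There is a two-agent MDP with $\kappa=1/m$ and local dimension at most $n$ on which every $\epsilon$-optimal protocol exchanges at least $n^{cL/\epsilon}$ bits. A centralized algorithm needs at least $n^{cL/\epsilon}$ value or gradient queries.

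**(iii) Time below the threshold.** Suppose Assumption 4.2 holds. Fix an integer $m\ge1$ and rational $\gamma,L,\epsilon$ with $\epsilon\le cL/m$. No $\epsilon$-optimal algorithm runs in time $\mathcal O((SA)^{cL/\epsilon})$, even for two agents, $\kappa=1/m$, and public concave quadratic utilities.

**(iv) Matching upper bounds.** On every MDP, Algorithm 2 is $\epsilon$-optimal. Each agent sends $\mathcal O(n^{5L/\epsilon}\log(2+G/\epsilon))$ bits, in a single round. The running time is $(SA)^{\mathcal O(LH^2/\epsilon)}$.

Both lower bounds hold with $G=2L/\gamma$.

Signalling through the environment does not avoid (ii), since a step can be simulated by broadcasting the two actions. The query bound also covers methods with real-valued messages, including DSAC.

**Corollary 4.7 (Large teams).** Suppose $\xi=\prod_i\xi_i$ and $P(s'|s,a)=\prod_iP_i(s'_{(i)}|s,a)$, and that all values of $\xi_i$ and $P_i$ are at most $1-\sigma$, where $\sigma>0$. Then $\kappa\le H^2e^{-\sigma N}$. Hence Theorem 4.6(i) applies once

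$$N\ge\sigma^{-1}\log(2LH^2/\epsilon).$$

Here each $P_i$ may depend arbitrarily on the global state and joint action. No weak coupling, symmetry or decay of correlations is needed.

Next, suppose that $b$ fresh random bits are shown to all agents at the start of each episode. Policies may depend on these bits, and utilities are evaluated on the occupancy measure averaged over them.

**Corollary 4.8 (Shared randomness at execution).** If $b\ge\log_2(L\kappa/\epsilon)+1$, the accuracy and communication guarantees of Theorem 4.6(i) hold. If $\kappa=1/m$ and $b\le\log_2(L\kappa/\epsilon)-10$, the lower bounds of Theorem 4.6(ii) hold, with $R^*$ the optimum over the enlarged policy class.

Finally, polynomially many samples suffice on both sides of the threshold.

**Corollary 4.9 (Unknown dynamics).** Suppose $P$ is available through a generative model whose samples all agents observe. Run either algorithm on the empirical kernel built from

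$$\mathcal O\big(SA\,(S+\log(SA/\delta))\,H^2(G+L)^2/\epsilon^2\big)$$

samples, divided equally among state-action pairs. With probability $1-\delta$ over the samples, parts (i) and (iv) hold with accuracy $2\epsilon$ and unchanged communication.

## 5 Hard Instances

All lower bounds use a *rendezvous MDP* in which two agents each make one decision. Its parameters are integers $m,r,q$ and a predicate $e(a_1,a_2)\in\{0,1\}$. Put $k=mr$ and

$$\mathcal A_i=[r]\times[q],\qquad\mathcal S_i=[m]\cup\big([m]\times\mathcal A_i\times\{0,1\}\big).$$

The initial state is $(j,j)$, with $j$ uniform on $[m]$. From there, actions $(a_1,a_2)$ move agent $i$ to $(j,a_i,e(a_1,a_2))$. All other global states are absorbing. Two episodes meet exactly when they have the same $j$. Thus $\kappa=1/m$, and the local dimension is at most $3k^2q^2$.

Utilities will depend on two linear functions of $\lambda_{(i)}$.

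- Let $x_i(j,a)$ be the mass of the local pair $(j,a)$ plus the mass of the local states $(j,a,0)$ and $(j,a,1)$. It equals the probability that the episode starts at $j$ and agent $i$ first plays $a$.
- Let $p$ be $1/\gamma$ times the mass of the local states with last coordinate $1$. For either agent, it equals the probability that $e=1$.

The map $\lambda_{(i)}\mapsto x_i$ only merges coordinates. Hence a function of $x_i$ with Euclidean $L$-Lipschitz gradient satisfies the smoothness bound of Assumption 4.1. We write $x=x_1$ and $y=x_2$.

### 5.1 The Cost of Independence

Take $e=\mathbf 1[a_1=a_2]$ and $F_i=\frac L2(p/m-\|x_i\|_2^2)$. The agents are rewarded for agreeing and for varying their actions. A product policy has $p/m=\langle x,y\rangle$, so

$$R=-\frac L4\|x-y\|_2^2\le0.\tag{4}$$

Playing a common uniformly random action gives $R=\frac L{2m}(1-\frac1{rq})$. Therefore

$$R^{\rm c}-R^*\ge\tfrac12\big(1-\tfrac1{rq}\big)L\kappa,$$

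and Lemma 4.3 is optimal within a factor of two.

### 5.2 Why Concavity Does Not Help

Each $F_i$ above is strongly concave in $x_i$, yet (4) is constant on the diagonal $x=y$. An agent can therefore add small bumps to its utility without losing concavity. The team does best where both agents have placed a bump.

The attainable set of $x$ has squared Euclidean diameter $2\kappa$, and a bump of height $\epsilon$ needs squared radius of order $\epsilon/L$. Many bumps fit once $\epsilon$ is a small multiple of $L\kappa$. Appendix E.2 makes this precise, and also exhibits suboptimal local maxima.

## 6 Conclusions

For smooth concave utilities, the ratio $L\kappa/\epsilon$ determines the worst-case cost of decentralized global optimization. The global optimality sought in [1] is attainable with little communication for large noisy teams. In general it requires communication exponential in $L/\epsilon$.

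The threshold concerns the worst MDP with a given $\kappa$, and particular MDPs can be easier. Our algorithms are model-based, and their running times are measured in the table size $SA$, which grows exponentially with $N$. Replay rounding itself needs only a simulator, so it can follow any method that finds a good stationary joint policy. The exact threshold constant and the correct power of $H$ in the time exponent remain open.

# Appendix

## A Further Context

**Product Policies.** Chen, Zhou and Huang [6] identify the nonconvex constraint that independence imposes on occupancy measures, and show that strong duality can fail. Barakat, Panageas and Varvitsiotis [5] show that, under an exploration assumption, stationary points are Nash equilibria, and they learn such points. Brice et al. [13] study teams without shared randomness against an adversary. To our knowledge, neither the threshold nor the tight bounds of Theorem 4.6 were known.

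**Purification.** Randomization can be removed exactly in atomless models with finitely many criteria [14, 15]. In finite MDPs, the number of randomizations can be bounded by the number of constraints [16], and occupancy measures split into mixtures of deterministic ones [17]. Lemma 4.3 gives a splitting that is *concentrated*, with an error independent of the number of criteria. McMahan [18] gives approximation schemes for deterministic constrained policies on an augmented state space. Our policies use only the original state.

**Communication.** The communication cost of convex optimization was studied in [19], and exponential bounds for private valuations appear in [20]. Our utilities are smooth and concave. The hardness comes from the product constraint, since without it steps 1–2 of Algorithm 1 succeed for every $\epsilon$.

**Techniques.** We use Wilson's cycle popping [8, 9]; the forests of killed chains are studied in [21]. Determinantal formulas for occupancy measures appear in [22]. Lemma B.1 is a size-bias argument in the style of Stein's method [23]. Sampling followed by enumeration goes back to [24, 25], and averaging over permutations to [26]. The Frank–Wolfe analysis is standard [27], as is grouping clauses in reductions from Gap-ETH [10].

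## B Proof of Lemma 4.3

The proof applies to any finite MDP and any concave $F$ with $\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L\|\lambda-\lambda'\|_1$. We begin with a supporting lemma.

**Lemma B.1.** Let $\nu$ be a random probability vector with mean $\lambda$. Suppose $\nu^+$ has the law of $\nu$, the index $z$ has conditional law $\nu^+$ given $\nu^+$, and $z$ is independent of $\nu$. Then

$$\mathbb EF(\nu)\ge F(\lambda)-\tfrac L2\,\mathbb E\|\nu^+-\nu\|_1.$$

*Proof.* Put $g_t(\nu)=\nabla F(\lambda+t(\nu-\lambda))$. The index $z$ has law $\lambda$, and the hypotheses give

$$\mathbb E\langle g_t(\nu),\nu\rangle=\mathbb E\,g_t(\nu^+)(z),\qquad\mathbb E\langle g_t(\nu),\lambda\rangle=\mathbb E\,g_t(\nu)(z).$$

Therefore

$$\mathbb EF(\nu)-F(\lambda)=\int_0^1\mathbb E\big[g_t(\nu^+)(z)-g_t(\nu)(z)\big]\,dt\ge-\int_0^1tL\,\mathbb E\|\nu^+-\nu\|_1\,dt.\qquad\blacksquare$$

For $B\subseteq\mathcal S$, a *$B$-forest* assigns a card to each state outside $B$, so that following the cards always leads to $B\cup\{\partial\}$. Its weight $\mathrm{wt}_\pi$ is the product of its card probabilities. A *forest* is an $\emptyset$-forest. Let $P_\pi$ be the state transition matrix of $\pi$.

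We use the following form of Wilson's theorem and the matrix-tree theorem [8, 9]. Actions are simply labels on the edges.

- **(W1)** Almost surely the stacks determine a $B$-forest $\mathsf T^B$ with the following property. For every $s\notin B$, its path from $s$ is the chronological loop erasure of the replay from $s$, stopped on reaching $B\cup\{\partial\}$. This is the forest left by cycle popping, which does not depend on the popping order.
- **(W2)** The law of $\mathsf T^B$ is proportional to $\mathrm{wt}_\pi$.
- **(W3)** The total weight of all forests is $D(\pi):=\det(I-\gamma P_\pi)>0$.

**Step 1: Unbiasedness.** Let $\mathsf T=\mathsf T^\emptyset$. Let $z_{\mathsf T}(s)$ be the last state-action pair on its path from $s$, and put

$$\nu_{\mathsf T}=\sum_s\xi(s)\,\delta_{z_{\mathsf T}(s)}.$$

A replay is distributed as an episode from its starting state, and loop erasure keeps its last card. Thus $\mathbb E\nu_{\mathsf T}=\lambda^\pi$. Equivalently, for every policy,

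$$D(\pi)\lambda^\pi=\sum_{\text{forests }\mathsf U}\mathrm{wt}_\pi(\mathsf U)\,\nu_{\mathsf U}.\tag{5}$$

The first card of a loop erasure is the card used at the last visit to the starting state. Hence $f(s)$ is the action on the card that $\mathsf T$ assigns to $s$.

A forest $\mathsf U$ whose actions form the policy $f_0$ has weight $\mathrm{wt}_\pi(\mathsf U)=\mathrm{wt}_{f_0}(\mathsf U)\prod_s\pi(f_0(s)|s)$. By (W2) and (W3),

$$\mathbb P(f=f_0)=\frac{D(f_0)}{D(\pi)}\prod_s\pi(f_0(s)|s).\tag{6}$$

Given $f=f_0$, the law of $\mathsf T$ is proportional to $\mathrm{wt}_{f_0}$. Applying (5) to $f_0$ gives $\mathbb E[\nu_{\mathsf T}\mid f]=\lambda^f$. So $\mathbb E\lambda^f=\lambda^\pi$, and Jensen's inequality gives

$$\mathbb ER(f)\ge\mathbb EF(\nu_{\mathsf T}).\tag{7}$$

**Step 2: The coupling.** Draw one more episode, independently of the stacks. Let $s^0$ be its initial state, $z$ its last pair, and $\beta$ its loop erasure, including the cards. Let $B$ be the set of states of $\beta$, and define the forest

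$$\mathsf T^+=\beta\cup\mathsf T^B.$$

Condition on $s^0$. By (W1), $\beta$ has the law of the path from $s^0$ in $\mathsf T$. The forests with that path are exactly the unions of $\beta$ with a $B$-forest, and their weights factor. By (W2), $\mathsf T^+$ therefore has the law of $\mathsf T$, whatever the value of $s^0$.

Thus $\mathsf T^+$ is independent of $s^0$. Since $z=z_{\mathsf T^+}(s^0)$, the conditional law of $z$ given $\mathsf T^+$ is $\nu_{\mathsf T^+}$. Also $z$ is independent of $\mathsf T$. So Lemma B.1 applies to $(\nu_{\mathsf T},\nu_{\mathsf T^+},z)$.

**Step 3: The distance.** If the replay from $s$ avoids $B$, then (W1) shows that $s$ has the same path in $\mathsf T$ and $\mathsf T^+$. Hence

$$\|\nu_{\mathsf T^+}-\nu_{\mathsf T}\|_1\le2\sum_s\xi(s)\,\mathbf 1[\text{the replay from }s\text{ visits }B].$$

The set $B$ is contained in the states of an independent episode, so the expectation is at most $2\kappa(\pi)$. Lemma B.1 and (7) finish the proof. $\blacksquare$

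## C Proof of Lemma 4.4

Put $\Phi(\pi)=D(\pi)R(\pi)$. By (W3) and (5), both $D(\pi)$ and $D(\pi)\lambda^\pi$ are affine in each row $\pi(\cdot|s)$. The perspective $(t,v)\mapsto tF(v/t)$ is concave, so $\Phi$ is concave in each row. For a random policy $\pi'$ with independent rows, averaging one row at a time gives

$$\mathbb ED(\pi')=D(\mathbb E\pi'),\qquad\mathbb E\Phi(\pi')\le\Phi(\mathbb E\pi').\tag{8}$$

**A sampling inequality.** Fix a joint policy $\pi$ and integers $M_s\ge1$. Draw a table $\mathbf a$ of independent actions $a_{s,j}\sim\pi(\cdot|s)$, for $j\le M_s$. Let $\hat\pi_{\mathbf a}(\cdot|s)$ be their empirical distribution at $s$. We claim that

$$\frac{\mathbb E\Phi(\hat\pi_{\mathbf a})}{D(\pi)}\ge R(\pi)-LH^2\sum_s\frac{d^\pi(s)^2}{M_s}.\tag{9}$$

To see this, replace each state $s$ by $M_s$ copies. Choose the copy uniformly at the start and after every transition. Evaluate $F$ after merging the copies, which preserves concavity and smoothness.

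For a policy $\pi'$ of this enlarged MDP, let $\pi''$ be its average over the copies of each state. Forgetting the copy index turns trajectories of $\pi'$ into trajectories of $\pi''$, so the two policies have the same utility. The transition matrix of $\pi'$ is $UV$, where

$$U((s,j),s')=\sum_a\pi'(a|s,j)P(s'|s,a),\qquad V(s,(s',j))=\frac{\mathbf 1[s=s']}{M_s}.$$

Since $VU=P_{\pi''}$, Sylvester's identity gives $\det(I-\gamma UV)=D(\pi'')$.

Now apply Lemma 4.3 to the policy that uses $\pi(\cdot|s)$ at every copy of $s$. Deterministic policies of the enlarged MDP are tables $\mathbf a$. By (6), the expected utility after rounding is the left side of (9). Each copy of $s$ has occupancy $d^\pi(s)/M_s$, so (2) gives the right side.

**Part 1.** Let $\pi$ be an optimal product policy, and set $M_s=\max\{1,\lceil kd^\pi(s)\rceil\}$. The sum in (9) is then at most $1/k$.

Let $\bar\pi_{\mathbf a}(\cdot|s)$ be the product of the agents' marginals of $\hat\pi_{\mathbf a}(\cdot|s)$. Form a table $\mathbf a'$ by permuting each agent's $M_s$ entries at each state, uniformly and independently. Since $\pi$ is a product policy, $\mathbf a'$ has the law of $\mathbf a$. Given $\mathbf a$, the policy $\hat\pi_{\mathbf a'}$ has independent rows and mean $\bar\pi_{\mathbf a}$. So (8) and (9) give

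$$\mathbb ED(\bar\pi_{\mathbf a})=D(\pi),\qquad\mathbb E\Phi(\bar\pi_{\mathbf a})\ge D(\pi)\big(R^*-LH^2/k\big).$$

As $D>0$, some table gives a product policy $\bar\pi$ with $R(\bar\pi)\ge R^*-LH^2/k$.

List that table's entries at all states with $M_s\ge2$. Such states have $M_s\le2kd^\pi(s)$, so this uses at most $2k$ pairs. Also list the single entry at each remaining state with $d^{\bar\pi}(s)>1/k$. This adds fewer than $k$ pairs, and $\bar\pi$ fits the resulting list.

**Part 2.** Take $M_s=M$ on $\mathcal S_{\mathcal L}$ and $M_s=1$ elsewhere. Let $\pi[\mathbf a]$ use $\pi$ on $\mathcal S_{\mathcal L}$ and the table's single action elsewhere.

Sum (6) over the actions at listed states, using the first identity in (8). Then apply the inequality in (8), conditionally on the entries at unlisted states. Together with (9), this gives

$$\mathbb ER(\pi[f])=\frac{\mathbb E\Phi(\pi[\mathbf a])}{D(\pi)}\ge\frac{\mathbb E\Phi(\hat\pi_{\mathbf a})}{D(\pi)}\ge R(\pi)-LH^2\Big(\frac1M+\frac1k\Big).$$

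Let $M\to\infty$. $\blacksquare$

## D Proof of Lemma 4.5

Concavity and $v_i\le F_i$ give $\tilde F_i\le F_i$.

For the other bound, let $\nu$ be the empirical distribution of $k_1$ independent samples from $x$. Obtain $\nu^+$ by replacing a uniformly chosen sample with a fresh sample $z\sim x$. The hypotheses of Lemma B.1 hold, and $\|\nu^+-\nu\|_1\le2/k_1$. The law of $\nu$ is feasible in the definition of $\tilde F_i(x)$, so

$$\tilde F_i(x)\ge\mathbb EF_i(\nu)-\frac\epsilon4\ge F_i(x)-\frac L{k_1}-\frac\epsilon4\ge F_i(x)-\frac\epsilon2.\qquad\blacksquare$$

## E Proof of Theorem 4.6

### E.1 Parts (i) and (iv)

**Part (i).** Let $\lambda^{\rm c}$ attain $R^{\rm c}$. The averaged broadcast reward is within $\epsilon/8$ of $\nabla F(\lambda^t)$. Optimality of $f_t$ and concavity give

$$\langle\nabla F(\lambda^t),\lambda^{f_t}-\lambda^t\rangle\ge\langle\nabla F(\lambda^t),\lambda^{\rm c}-\lambda^t\rangle-\frac\epsilon4\ge R^{\rm c}-F(\lambda^t)-\frac\epsilon4=:E_t.$$

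Smoothness and $\|\lambda^{f_t}-\lambda^t\|_1\le2$ then yield

$$E_{t+1}\le\frac t{t+2}E_t+\frac{8L}{(t+2)^2}.$$

By induction, $E_t\le8L/(t+2)$ for $t\ge1$. Hence $F(\lambda^T)\ge R^{\rm c}-\epsilon/2$. Lemma 4.3 now gives, for every $\kappa$,

$$\mathbb ER(f)\ge R^{\rm c}-\epsilon/2-L\kappa.\tag{10}$$

In each round an agent sends at most $n$ numbers in $[-G,G]$ to precision $\epsilon/8$, and solves one ordinary MDP. Rounding reads $SH$ cards in expectation.

**Part (iv).** By Lemmas 4.4(1) and 4.5, some linear program has value at least $R^*-LH^2/k_2-\epsilon/2$. Since $F\ge\tilde F$, the selected policy has at least this utility. Lemma 4.4(2) gives

$$\mathbb ER(\pi[f])\ge R^*-2LH^2/k_2-\epsilon/2\ge R^*-\epsilon.$$

Each agent may subtract a constant so that $|F_i|\le2G$. It then sends at most $n^{k_1}\le n^{5L/\epsilon}$ numbers of $\mathcal O(\log(2+G/\epsilon))$ bits. There are at most $(SA+1)^{3k_2}$ lists, and each linear program has size polynomial in $SA$ and $Nn^{k_1}$. Since $N,n\le SA$ and $k_1\le k_2$, the time bound follows. $\blacksquare$

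### E.2 Part (ii)

We prove a stronger statement. The agents also see a signal $\omega$, uniform on $[K]$ and redrawn in each episode, and we assume $\epsilon\le L/(1000mK)$. Part (ii) is the case $K=1$. Norms in E.2 and E.3 are Euclidean unless marked.

**The MDP.** Let $k$ be the largest multiple of $mK$ that is at most $L/(1000\epsilon)$. Then $k\ge L/(2000\epsilon)$. Use the rendezvous MDP with

$$r=k/m,\qquad q=\big\lfloor\sqrt{n/3}\,/k\big\rfloor,\qquad e=\mathbf 1[a_1=a_2].$$

Its local dimension is at most $n$. Taking $C\ge1$, we have $k\le n^{1/4}/1000$ and hence $q\ge4n^{1/4}$.

Here $x_i(j,a)=\frac1{mK}\sum_\omega\pi^{(i)}(a|j,\omega)$. Dropping the terms with distinct signals from $\langle x,y\rangle$ gives

$$\langle x,y\rangle\ge\frac1{(mK)^2}\sum_{j,a,\omega}\pi^{(1)}(a|j,\omega)\,\pi^{(2)}(a|j,\omega)=\frac p{mK}.\tag{11}$$

**A packing.** Choose greedily a code $\mathcal C\subseteq[q]^{[m]\times[r]}$ with Hamming distance at least $k/2$. Each chosen word excludes at most $2^kq^{k/2}$ words, so

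$$|\mathcal C|\ge(q/4)^{k/2}\ge n^{k/8}.$$

For a word $w$, define $u_w(j,(l,b))=\mathbf 1[w_{j,l}=b]/k$. Distinct codewords satisfy $\|u_w-u_{w'}\|\ge1/\sqrt k=:3\rho$.

**The utilities.** Put

$$h=\frac{\rho^2}8=\frac1{72k},\qquad\psi(v)=h\Big(1-\frac{\|v\|^2}{\rho^2}\Big)_+^2.$$

The function $\psi$ is continuously differentiable. Inside its support, its Hessian is

$$-\tfrac12\big(1-\|v\|^2/\rho^2\big)I+vv^\top/\rho^2,$$

whose eigenvalues lie in $[-\frac12,1]$.

Agent $i$ holds a set $X_i\subseteq\mathcal C$. Let $\alpha_i(v)=\sum_{w\in X_i}\psi(v-u_w)$. The supports are disjoint, so $0\le\alpha_i\le h$ and $\nabla\alpha_i$ is $1$-Lipschitz. Define

$$F_i=\frac L4\Big(\frac p{mK}-\|x_i\|^2+2\alpha_i(x_i)\Big).$$

This function is concave and $L$-smooth, and its gradient entries on the simplex are at most $2L/\gamma$ in absolute value. By (11), every admissible policy satisfies

$$R\le\frac L4\Big(\alpha_1(x)+\alpha_2(y)-\frac12\|x-y\|^2\Big)\le\frac{Lh}2.\tag{12}$$

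**A common word attains the bound.** Suppose $w\in X_1\cap X_2$. Split $[r]$ into $K$ equal parts. On seeing $(j,\omega)$, each agent draws $l$ uniformly from part $\omega$ and plays $(l,w_{j,l})$. Then $x=y=u_w$ and $p/(mK)=1/k=\|u_w\|^2$. So $R^*=Lh/2$.

**A good policy reveals a common word.** Suppose $R>Lh/4$. By (12), both $\alpha_1(x)$ and $\alpha_2(y)$ are positive, and $\|x-y\|^2<2h<\rho^2$. So $\|x-u_w\|<\rho$ for some $w\in X_1$, and $\|y-u_{w'}\|<\rho$ for some $w'\in X_2$. Then $\|u_w-u_{w'}\|<3\rho$, which forces $w=w'$.

**Reduction from disjointness.** Run an $\epsilon$-optimal protocol. Agent 1 computes $x$ from its own policy and sends the word $w\in X_1$ with $\|x-u_w\|<\rho$, if one exists. Agent 2 announces whether it received a word of $X_2$.

This procedure never reports a false intersection. If the sets intersect, Markov's inequality for $R^*-R\ge0$ bounds the failure probability by

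$$\frac\epsilon{Lh/4}=\frac{288k\epsilon}L<\frac13.$$

Deciding whether two subsets of $\mathcal C$ intersect with error $1/3$ takes $\Omega(|\mathcal C|)$ bits, even with shared randomness [11, 12]. We added only $\mathcal O(\log|\mathcal C|)$ bits. For $C$ large enough, the protocol therefore uses at least $|\mathcal C|^{1/2}\ge n^{L/(32000\epsilon)}$ bits.

**Queries.** Take $X_1=\mathcal C$ and $X_2=\{w\}$, with $w$ uniform. A query to $F_2$ is answered as if $X_2$ were empty, unless its $x_2$-vector is within $\rho$ of $u_w$. Each query, and the final output, selects at most one such ball. So $Q$ queries achieve $R>Lh/4$ with probability at most $(Q+1)/|\mathcal C|$. This probability must be at least $2/3$, which gives the bound. $\blacksquare$

When $K=1$ and $X_1\cap X_2\ne\emptyset$, every $w\in X_1\setminus X_2$ gives a local maximum at $x=y=u_w$, of value $Lh/4<R^*$. Concave utilities can thus have $n^{\Omega(L/\epsilon)}$ separated suboptimal local maxima over product policies.

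### E.3 Part (iii)

Take $c\le\eta/16000$. Let $k$ be the largest multiple of $m$ that is at most $\eta L/(16000\epsilon)$. Then $k\ge\eta L/(32000\epsilon)$.

**Encoding a formula.** Consider a formula with $v\ge k$ clauses, and repeat literals so that each clause has three variable occurrences. Put $t=\lceil v/k\rceil$. Pad with satisfiable clauses on fresh variables to obtain $kt\le2v$ clauses. Split them into $k$ groups of size $t$, indexed by $g=(j,l)\in[m]\times[r]$, where $r=k/m$.

There are $q=7^t$ ways to assign values $\pm1$ to the $3t$ occurrences in a group so that all its clauses are satisfied. Index them by $b\in[q]$. Occurrences of the same variable need not agree.

Let $W$ be the matrix with one row per occurrence and one column per pair $(g,b)$. That column holds assignment $b$, divided by $\sqrt{3t}$, in the rows of group $g$, and is zero elsewhere. Its columns have unit norm. Let $\Pi$ be the orthogonal projection whose kernel consists of the vectors that are constant on the occurrences of each variable. Define $u_w$ as in E.2, for every $w\in[q]^{[m]\times[r]}$.

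If the formula is satisfiable, then $\Pi Wu_w=0$ for some $w$.

Suppose instead that every assignment violates at least $\eta v$ clauses. Given $w$, assign each variable its majority value. Each violated clause contains a minority occurrence, so there are at least $\eta v$ such occurrences. A variable with $o$ occurrences, $o'\le o/2$ of them in the minority, contributes $4o'(o-o')/o\ge2o'$ to the squared distance of the sign vector from $\ker\Pi$. Hence

$$\|\Pi Wu_w\|^2\ge\frac{2\eta v}{3tk^2}\ge\frac\eta{3k}\qquad\text{for every }w.\tag{13}$$

**The instance.** Use the rendezvous MDP with $e((l,b),(l',b'))=\mathbf 1[l=l',\,b\ne b']$. Write $x_g\in\mathbb R^q$ for the block of $x$ belonging to $g$, and $|x_g|$ for its coordinate sum. Set

$$F_1=-\frac L4\Big[\sum_g\big(|x_g|-\tfrac1k\big)^2+\|\Pi Wx\|^2+\frac pm\Big],\qquad F_2=-\frac L4\sum_g\big(|y_g|-\tfrac1k\big)^2.$$

These are concave quadratics with rational coefficients. In absolute value, their Hessian entries are at most $L$ and their gradient entries on the simplex are at most $2L/\gamma$. For a product policy, $R=-LJ/8$, where

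$$J=\|\Pi Wx\|^2+\sum_gJ_g,\qquad J_g=\big(|x_g|-\tfrac1k\big)^2+\big(|y_g|-\tfrac1k\big)^2+|x_g||y_g|-\langle x_g,y_g\rangle\ge0.$$

In the satisfiable case, $x=y=u_w$ gives $R^*=0$.

**Soundness.** Given a product policy, let $w_g$ index a largest coordinate of $x_g$. Fix $g$ and put

$$X=kx_g,\qquad Y=ky_g,\qquad\zeta=k\sqrt{J_g},\qquad\tau=|X|-\max_bX(b).$$

Both $|X|$ and $|Y|$ are within $\zeta$ of $1$, and $\tau|Y|\le\zeta^2$. If $\zeta\le\frac12$, then $\tau\le2\zeta^2\le\zeta$. Otherwise $\tau\le1+\zeta\le3\zeta$. In both cases,

$$\|X-\delta_{w_g}\|_1\le2\tau+\zeta\le7\zeta.$$

Different groups use disjoint rows of $W$, so $\|W(x-u_w)\|^2\le49\sum_gJ_g$. The triangle inequality gives $\|\Pi Wu_w\|\le8\sqrt J$. In the unsatisfiable case, (13) therefore yields $J\ge\eta/(192k)$, and

$$R^*\le-\frac{L\eta}{1536k}\le-10\epsilon.$$

**Running time.** Run the assumed algorithm for ten times its expected time bound, and accept if it outputs a policy with $R>-10\epsilon$. Unsatisfiable instances are always rejected. Two uses of Markov's inequality show that satisfiable instances are accepted with probability at least $0.8$.

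For fixed $k$, we have $SA\le9k^47^{4t}=\mathcal O(7^{4v/k})$. Building the instance and evaluating the output take time polynomial in $SA$. Since $cL/\epsilon\ge1$, the total time is

$$\mathcal O\big(2^{\mathcal O(cLv/(\epsilon k))}\big)=\mathcal O\big(2^{\mathcal O(cv/\eta)}\big),$$

with absolute constants in the exponents. For $c$ small enough, this contradicts Assumption 4.2. $\blacksquare$

### E.4 Proof of Corollary 4.7

Every entry of $\xi$ and $P$ is at most $(1-\sigma)^N$. The same bound therefore holds for $d^\pi(s)$ under every policy. Apply (2). $\blacksquare$

### E.5 Proof of Corollary 4.8

Append the signal to the state. Two episodes can meet only if their signals agree, so the new meeting probability is at most $2^{-b}\kappa$. Shadow rewards do not depend on the signal, so the messages have unchanged length. Now (10) gives the first claim. The second is Appendix E.2 with $K=2^b$, since $2^{10}>1000$. $\blacksquare$

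### E.6 Proof of Corollary 4.9

Put $\zeta=\epsilon/((2G+L)H)$. By [28], the empirical distribution of $M$ samples on $S$ points has $\ell_1$ error above $\zeta$ with probability at most $2^Se^{-M\zeta^2/2}$. With the stated number of samples, all rows of the empirical kernel are thus within $\zeta$ of $P$, with probability $1-\delta$.

On this event, episodes of any policy in the two models can be coupled to differ with probability at most $H\zeta/2$. Writing hats for the empirical model, we obtain

$$|\hat R(\pi)-R(\pi)|\le GH\zeta\quad\text{for all }\pi,\qquad\hat\kappa\le\kappa+H\zeta.$$

Apply (10), or part (iv), in the empirical model. The additional error is at most $(2G+L)H\zeta=\epsilon$. $\blacksquare$
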